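\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{hyperref}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\defeq}{\stackrel{\operatorname{def}}{=}}
\newcommand{\nustrict}{\nu^{\text{strict}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{An Elementary Proof that Safe Feature Elimination\\ Finds Every Zero Feature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Folberth and Becker combined a duality gap test with a dual line search to remove features from convex problems with non-negativity constraints.
Their main result says that, under strict complementary slackness, the method removes every zero feature after finitely many iterations of a convergent solver.
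We give a short proof from first principles.
It needs no duality theorem, no strong concavity theorem for the dual objective, and no formula or continuity lemma for the line search.
The gap is bounded below by evaluating a supremum at one point, and above by convexity along the search segment.
The argument also exposes a condition that the original statement leaves implicit.
The result holds when the strictly dual feasible point of the line search has finite dual value, as the usual meaning of dual feasibility requires, or when the dual objective is continuous at its constrained maximizer.
A small Huber example shows that it can fail when neither is true.
\end{abstract}

\section{Introduction}

Safe feature elimination, introduced by El Ghaoui, Viallon and Rabbani \cite{EVR12}, certifies that some coordinates of a solution are zero before the solution is known.
One encloses the dual optimal point in a computable set and discards each feature whose dual constraint is slack on the whole set.
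Fercoq, Gramfort and Salmon \cite{FGS15} used a ball whose radius comes from the duality gap, and observed that safe sets shrinking to a point find all the slack constraints in finite time.
This approach was extended beyond the lasso in \cite{NFGS17,NFS20}.

For non-negativity constraints the dual feasible set is a cone, so rescaling a gradient by a positive factor cannot make it feasible.
Folberth and Becker \cite{FB19} instead move the gradient toward a fixed strictly feasible point until it enters the cone.
Their main result, Corollary 5.2 of \cite{FB19}, states that the resulting duality gaps tend to zero and that, under strict complementary slackness, every zero feature is eventually eliminated.
It is assembled from their Theorems 4.3 and 5.1.
The proof draws on strong duality under Slater's condition, the theorem that the conjugate of a smooth convex function is strongly convex, a theorem relating primal and dual solutions, and a continuity lemma derived from a closed form for the line search.

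The shortest later treatment we know is that of Dantas, Soubies and F\'evotte \cite{DSF22}, who replace the line search by a translation.
They too use the continuity of an explicit formula, together with primal-dual optimality conditions and the safe ball theorem of \cite{NFGS17}.
Like \cite{FB19,NFGS17,NFS20}, they appeal to strong duality to pass from convergence of the dual points to convergence of the gap.
That step also requires the dual objective to be continuous along the sequence, a point made explicit by Tran, Elvira, Dang and Herzet \cite{TEDH25}.

Here we prove all three results of \cite{FB19}, and the safety of the test, using only the tangent bounds for a smooth convex function and the signs of the partial derivatives at a minimizer.
One substitution replaces the three theorems from convex analysis.
The closed form and the continuity lemma give way to the remark that every fixed positive step is eventually feasible.
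One convexity inequality then closes the gap, even where the dual objective is discontinuous.

These devices have precedents, and our contribution is the short route through them.
The substitution is the one in the textbook proof of co-coercivity \cite[Theorem 2.1.5]{Nes04}.
It yields the refined Fenchel--Young inequality on which \cite{TEDH25} builds safe balls.
Mixing a feasible point with a Slater point is standard.
Our upper bound on the gap applies to the values of the conjugate an argument that \cite{NFS20} applies to its domain, and the final passage to the limit is that of \cite[Theorem 1]{FGS15}.

One hypothesis needs care.
A dual feasible point is usually required to have finite dual value \cite[Section 5.2]{BV04}, but \cite{FB19} spells out only the linear inequalities.
With the usual meaning, we prove their corollary in full.
With the inequalities alone it is false, as we show by example, although we prove that it still holds whenever the dual objective is continuous at the dual optimal point.
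This includes non-negative least-squares (NNLS) and every other strictly convex loss in their class.

Section \ref{sec:prelim} fixes notation.
Sections \ref{sec:safe}, \ref{sec:search} and \ref{sec:main} contain the three steps of the proof: safety, convergence of the line search, and elimination of the zero features.
Section \ref{sec:domain}, on which the proof does not depend, examines the finiteness condition.

\section{Preliminaries}
\label{sec:prelim}

Norms are Euclidean and vector inequalities hold coordinatewise.
The primal problem is
\begin{equation}
    \label{eq:primal}
    \min_x \; f(Ax) \quad \text{s.t.} \quad x \ge 0,
\end{equation}
and our standing assumptions are these:
\begin{itemize}
    \item $f:\reals^m\to\reals$ is convex and $\nabla f$ is $L$-Lipschitz, where $L>0$;
    \item $A$ is a real $m\times n$ matrix, of any rank, with columns (features) $a_1,\ldots,a_n$;
    \item $x^\ast$ is a solution of \eqref{eq:primal}.
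\end{itemize}
For all $w,z\in\reals^m$ we have the tangent bounds
\begin{equation}
    \label{eq:tangent}
    0 \le f(z) - f(w) - \langle \nabla f(w), z-w\rangle \le \frac{L}{2}\|z-w\|^2 .
\end{equation}
The first is convexity, and the second comes from integrating the Lipschitz bound from $w$ to $z$.

We \emph{define} $\nu^\ast \defeq \nabla f(Ax^\ast)$.
The $i$th partial derivative of the objective at $x^\ast$ is $\langle a_i,\nu^\ast\rangle$.
It is non-negative because $x_i^\ast$ may be increased, and it is zero if $x_i^\ast>0$ because $x_i^\ast$ may then also be decreased.
Thus
\begin{equation}
    \label{eq:signs}
    A^T\nu^\ast \ge 0, \qquad x_i^\ast\,\langle a_i,\nu^\ast\rangle = 0 \quad \text{for all } i .
\end{equation}

The dual problem is to maximize $g(\nu) \defeq \inf_z \{f(z) - \langle \nu,z\rangle\}$ subject to $A^T\nu\ge 0$.
We assume no facts about it and work directly with the gap
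\begin{equation}
    \label{eq:gap}
    G(x,\nu) \defeq f(Ax) - g(\nu) = \sup_z \,\bigl\{ f(Ax) - f(z) + \langle \nu, z\rangle \bigr\} \in \reals\cup\{+\infty\}.
\end{equation}
As a supremum of affine functions, $G$ is convex in $\nu$.
When $\nu=\nabla f(Ax)$, the first bound in \eqref{eq:tangent} says that the supremum is attained at $z=Ax$.
Hence
\begin{equation}
    \label{eq:gap-at-gradient}
    G\bigl(x,\nabla f(Ax)\bigr) = \langle \nabla f(Ax), Ax\rangle ,
    \qquad\text{and by \eqref{eq:signs}}\qquad
    G(x^\ast,\nu^\ast) = \langle \nu^\ast, Ax^\ast\rangle = 0 .
\end{equation}

\section{Safe Feature Elimination From One Substitution}
\label{sec:safe}

Given $x\ge0$ and $\nu$ with $A^T\nu\ge0$, the test of \cite{FB19} eliminates feature $i$ when $\langle a_i,\cdot\,\rangle$ is positive on the closed ball of radius $\sqrt{2LG(x,\nu)}$ about $\nu$, that is, when
\begin{equation}
    \label{eq:test}
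    \langle a_i,\nu\rangle - \|a_i\|\sqrt{2L\,G(x,\nu)} > 0 .
\end{equation}
If the gap is infinite, nothing is eliminated.
The features we hope to find are those in
\[
    \mathcal{I} \defeq \{ i \,:\, \langle a_i,\nu^\ast\rangle > 0 \}.
\]

\begin{lemma}
    \label{lem:safe}
    If $x\ge0$ and $A^T\nu\ge0$, then
    \begin{equation}
        \label{eq:lower}
        G(x,\nu) \ge G(x^\ast,\nu) \ge \frac{1}{2L}\|\nu-\nu^\ast\|^2 .
    \end{equation}
    Consequently $\nu^\ast$ is the unique dual optimal point, and \eqref{eq:test} can hold only for $i\in\mathcal{I}$.
\end{lemma}

\begin{proof}
    The first inequality is the optimality of $x^\ast$.
    For the second, put $d=\nu-\nu^\ast$ and substitute $z = Ax^\ast + d/L$ in \eqref{eq:gap}.
    By \eqref{eq:tangent},
    \[
        G(x^\ast,\nu)
        \ge -\frac{\langle \nu^\ast,d\rangle}{L} - \frac{\|d\|^2}{2L} + \Bigl\langle \nu, Ax^\ast + \frac{d}{L}\Bigr\rangle
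        = \langle A^T\nu,x^\ast\rangle + \frac{\|d\|^2}{2L}
        \ge \frac{\|d\|^2}{2L}.
    \]
    Since $A^T\nu^\ast\ge0$ and $G(x^\ast,\nu^\ast)=0$, the point $\nu^\ast$ is the only minimizer of $G(x^\ast,\cdot) = f(Ax^\ast)-g$ under the dual constraints.
    By \eqref{eq:lower} and Cauchy--Schwarz, the left side of \eqref{eq:test} is at most $\langle a_i,\nu^\ast\rangle$.
\end{proof}

In particular $\nu^\ast$ and $\mathcal{I}$ do not depend on the choice of $x^\ast$.
By \eqref{eq:signs}, an eliminated feature is therefore zero in every solution, so the test is safe.

\section{Convergence of the Dual Line Search}
\label{sec:search}

Fix a point $\nustrict$ with $A^T\nustrict>0$.
From a primal iterate $x^k\ge0$, the line search of \cite{FB19} forms
\[
    \nu^k \defeq \nabla f(Ax^k),
    \qquad
    \hat{\nu}^k \defeq (1-t_k)\nu^k + t_k\nustrict ,
\]
where $t_k$ is the least number in $[0,1]$ that makes $A^T\hat{\nu}^k\ge0$.
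It exists because the admissible steps form a closed set containing $1$.
The next statement is Theorem 4.3 of \cite{FB19}.

\begin{theorem}
    \label{thm:search}
    If $x^k\to x^\ast$, then $t_k\to0$ and $\hat{\nu}^k\to\nu^\ast$.
\end{theorem}

\begin{proof}
    We have $\nu^k\to\nu^\ast$ because $\nabla f$ is continuous.
    For each fixed $t\in(0,1]$, \eqref{eq:signs} gives
    \[
        A^T\bigl((1-t)\nu^k + t\nustrict\bigr) \longrightarrow (1-t)A^T\nu^\ast + tA^T\nustrict > 0 ,
    \]
    so $t_k\le t$ for all large $k$.
    Hence $t_k\to0$, and so $\hat{\nu}^k\to\nu^\ast$.
\end{proof}

\section{Why Does the Test Find Every Zero Feature?}
\label{sec:main}

Strict complementary slackness means that $\mathcal{I} = \{i : x_i^\ast=0\}$.
Under this assumption, rearranging \eqref{eq:test} shows that a pair $x,\nu$ eliminates all zero features as soon as
\[
    \sqrt{G(x,\nu)} < \frac{1}{\sqrt{2L}}\,\min_{i\in\mathcal{I}} \frac{\langle a_i,\nu\rangle}{\|a_i\|},
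\]
which is Theorem 5.1 of \cite{FB19}.
The main result is that the line search eventually produces such pairs.

\begin{theorem}
    \label{thm:main}
    Let $x^k\ge0$ converge to $x^\ast$, and let $A^T\nustrict>0$.
    Suppose that $g(\nustrict)$ is finite, or that $g$ is continuous at $\nu^\ast$.
    Then $\epsilon_k \defeq G(x^k,\hat{\nu}^k)\to0$, and for all large $k$ the test \eqref{eq:test} at $x^k,\hat{\nu}^k$ eliminates exactly the features in $\mathcal{I}$.
    Under strict complementary slackness these are all the zero features of $x^\ast$.
\end{theorem}

\begin{proof}
    If $g(\nustrict)$ is finite, then $G(x^k,\nustrict) = f(Ax^k)-g(\nustrict)$ is bounded.
    By \eqref{eq:lower}, the convexity of $G(x^k,\cdot)$, \eqref{eq:gap-at-gradient} and $t_k\to0$,
    \[
        0 \le \epsilon_k \le (1-t_k)\langle \nu^k, Ax^k\rangle + t_k\,G(x^k,\nustrict)
        \longrightarrow \langle \nu^\ast, Ax^\ast\rangle = 0 .
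    \]
    If instead $g$ is continuous at $\nu^\ast$, then $\hat{\nu}^k\to\nu^\ast$ gives $\epsilon_k\to G(x^\ast,\nu^\ast)=0$ directly.

    In both cases the left side of \eqref{eq:test} tends to $\langle a_i,\nu^\ast\rangle$.
    So for all large $k$ each of the finitely many $i\in\mathcal{I}$ passes the test.
    By Lemma \ref{lem:safe}, no other index ever does.
\end{proof}

This completes the proof of the main result.
When $g(\nustrict)$ is finite, it extends to solvers for which only convergence of the objective values is known.

\begin{corollary}
    \label{cor:values}
    Suppose that $A^T\nustrict>0$ and $g(\nustrict)$ is finite.
    Then the conclusions of Theorems \ref{thm:search} and \ref{thm:main} hold for every sequence $x^k\ge0$ with $f(Ax^k)\to f(Ax^\ast)$.
\end{corollary}

\begin{proof}
    Taking $z=Ax^k$ in \eqref{eq:gap} gives $\langle A^T\nustrict,x^k\rangle \le f(Ax^k)-g(\nustrict)$, so the sequence $x^k$ is bounded.
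    Every subsequence therefore has a further subsequence converging to a solution of \eqref{eq:primal}, and both theorems apply to it.
    Since $\nu^\ast$ and $\mathcal{I}$ are the same for all solutions, the conclusions hold for the whole sequence.
\end{proof}

\section{When Is the Finiteness Condition Needed?}
\label{sec:domain}

We now show that the hypothesis on $g$ in Theorem \ref{thm:main} is automatic in the applications of \cite{FB19}, and that it cannot be deleted in general.

\subsection{Strictly Convex Losses}

For NNLS we have $f(z)=\frac12\|z-b\|^2$ and $g(\nu) = -\frac12\|\nu\|^2-\langle\nu,b\rangle$, so both alternatives in Theorem \ref{thm:main} hold.

More generally, $g$ is continuous at $\nu^\ast$ whenever $f$ is strictly convex.
Indeed, $\varphi(z) \defeq f(z)-\langle\nu^\ast,z\rangle$ then has the unique minimizer $z^\ast=Ax^\ast$.
Let $c>0$ be the minimum of $\varphi-\varphi(z^\ast)$ on the unit sphere about $z^\ast$.
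By convexity, $\varphi(z)-\varphi(z^\ast)\ge c\|z-z^\ast\|$ outside that sphere.
For $\|\nu-\nu^\ast\|\le c$, the infimum in
\[
    g(\nu) = \inf_z\,\bigl\{\varphi(z)-\langle\nu-\nu^\ast,z\rangle\bigr\}
\]
may therefore be restricted to $\|z-z^\ast\|\le1$.
This gives $|g(\nu)-g(\nu^\ast)| \le (\|z^\ast\|+1)\|\nu-\nu^\ast\|$.

\subsection{A Small Huber Example}

Let $h$ be the Huber function, equal to $s^2/2$ for $|s|\le1$ and to $|s|-1/2$ otherwise.
Take $A$ to be the $2\times2$ identity matrix and
\[
    f(z) = \tfrac14\,h(z_1-1) + \tfrac14\,h(z_2+2), \qquad L=\tfrac14 .
\]
All the standing assumptions of \cite{FB19} are met.
The unique solution is $x^\ast=(1,0)$ and $\nu^\ast=(0,\frac14)$, so strict complementary slackness holds.
Let $\nustrict=(\frac12,\frac12)$.
This satisfies $A^T\nustrict>0$, and it is the point returned by the linear program in Section 4.1.1 of \cite{FB19}.

Projected gradient descent from the origin with step size $1/(2L)=2$ gives $x^k=(1-2^{-k},0)\to x^\ast$.
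The line search yields
\[
    \nu^k = \Bigl(-\frac{1}{2^{k+2}},\,\frac14\Bigr), \qquad
    t_k = \frac{1}{2^{k+1}+1}, \qquad
    \hat{\nu}^k = \Bigl(0,\,\frac{1+t_k}{4}\Bigr).
\]
Thus $\hat{\nu}^k\to\nu^\ast$, in agreement with Theorem \ref{thm:search}.
But at $z=(1,s)$ with $s\ge0$,
\[
    f(z)-\langle\hat{\nu}^k,z\rangle = \frac38 - \frac{t_k s}{4},
\]
which is unbounded below as $s\to\infty$.
So $\epsilon_k=+\infty$ for every $k$, and the zero feature $a_2$ is never eliminated.
Both conclusions of Corollary 5.2 of \cite{FB19} therefore fail if strict dual feasibility is taken to mean only $A^T\nustrict>0$.

The failure disappears with $\nustrict=(\frac14,\frac14)$.
The bound $h(s)\ge s-\frac12$ then gives $g(\nustrict)\ge0$, and Theorem \ref{thm:main} applies.

\section{Conclusions}

The elimination theorem of Folberth and Becker follows from three elementary facts: the gap dominates $\|\nu-\nabla f(Ax^\ast)\|^2/(2L)$, every fixed positive step of the line search is eventually feasible, and the gap is convex along the search segment.
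Strong duality and uniqueness of the dual optimal point come out of the argument along the way, and the rank of $A$ plays no role.
For losses that are not strictly convex, one should check that the strictly feasible point has finite dual value.
Once it does, the test finds every feature with a slack dual constraint along any feasible minimizing sequence.

\begin{thebibliography}{TEDH25}

\bibitem[BV04]{BV04}
S.~Boyd and L.~Vandenberghe, \emph{Convex optimization}, Cambridge University Press, 2004.

\bibitem[DSF22]{DSF22}
C.~F. Dantas, E.~Soubies, and C.~F\'evotte, \emph{Accelerating non-negative and bounded-variable linear regression algorithms with safe screening}, arXiv:2202.07258, 2022.

\bibitem[EVR12]{EVR12}
L.~El~Ghaoui, V.~Viallon, and T.~Rabbani, \emph{Safe feature elimination in sparse supervised learning}, Pacific Journal of Optimization (2012); arXiv:1009.3515.

\bibitem[FB19]{FB19}
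J.~Folberth and S.~Becker, \emph{Safe feature elimination for non-negativity constrained convex optimization}, arXiv:1907.10831, 2019.
Published in Journal of Optimization Theory and Applications, \url{https://doi.org/10.1007/s10957-019-01612-w}.
Our numbering and comments refer to the arXiv version.

\bibitem[FGS15]{FGS15}
O.~Fercoq, A.~Gramfort, and J.~Salmon, \emph{Mind the duality gap: safer rules for the Lasso}, International Conference on Machine Learning, 2015; arXiv:1505.03410.

\bibitem[Nes04]{Nes04}
Y.~Nesterov, \emph{Introductory lectures on convex optimization: a basic course}, Kluwer, 2004.

\bibitem[NFGS17]{NFGS17}
E.~Ndiaye, O.~Fercoq, A.~Gramfort, and J.~Salmon, \emph{Gap safe screening rules for sparsity enforcing penalties}, Journal of Machine Learning Research \textbf{18} (2017); arXiv:1611.05780.

\bibitem[NFS20]{NFS20}
E.~Ndiaye, O.~Fercoq, and J.~Salmon, \emph{Screening rules and its complexity for active set identification}, arXiv:2009.02709, 2020.

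\bibitem[TEDH25]{TEDH25}
T.-L. Tran, C.~Elvira, H.-P. Dang, and C.~Herzet, \emph{One to beat them all: ``RYU'' -- a unifying framework for the construction of safe balls}, Open Journal of Mathematical Optimization \textbf{6} (2025), article no.~7; arXiv:2312.00640.

\end{thebibliography}

\end{document}
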